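\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\T}{{\mathcal T}}
\newcommand{\Orb}{{\mathcal O}}
\newcommand{\bl}{\underline{\ell}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\large Non-existence of subcubic algorithms for matrix multiplication \\
with the diagonal group $Z_r^n$
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}\noindent
We consider bilinear algorithms for multiplication of complex
$n\times n$ matrices that are invariant under conjugation by all
diagonal matrices whose diagonal entries are $r$-th roots of unity,
$r\geq2$. For $r=2$ (the group of sign changes) every such algorithm
has length at least $\frac23n(n-1)(n-2)$. The least length of an
approximate invariant algorithm for $r=2$ lies between
$\frac{64}{125}n(n-1)(n-2)$ and $(\frac{24}{25}+o(1))n^3$. A saving by
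a constant factor is possible for no other $r$: the least length,
exact or approximate, is $n^3-O(n^2)$ for $r=3$ and is precisely $n^3$
for $r\geq4$. The best constants for $r=2$ are not determined.

({\em MSC classification 68Q25, 20C}).
\end{abstract}

{\bf 1. Introduction.}\ \ One way to look for fast algorithms of matrix
multiplication is to prescribe a symmetry group for the algorithm.
Burichenko [1, 2] examined a group $S_4\times S_3$, whose first factor
acts as the group of signed permutation $3\times3$ matrices, and
showed that it admits no algorithm of length $\leq23$. The diagonal
sign matrices play an auxiliary part in [1]: they single out the
``even'' basis tensors, from which the invariants are built. Here we
ask what this abelian subgroup does on its own, for matrices of any
size. Is invariance under sign changes compatible with fast
multiplication, if no permutations of indices or of tensor factors are
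imposed? We show that it is not. We also find out what happens when
signs are replaced by other roots of unity.

We pass to precise statements. Let $M=M_n({\mathbb C})$, with matrix
units $e_{ij}$, and let
$$ \T=\sum_{1\leq i,j,k\leq n}e_{ij}\otimes e_{jk}\otimes e_{ki}
 \in M\otimes M\otimes M\,. $$
A {\em decomposition} of length $l$ of a tensor is a set of $l$ nonzero
decomposable tensors $x\otimes y\otimes z$ whose sum is this tensor.
The decompositions of $\T$ are the bilinear algorithms for
multiplication of $n\times n$ matrices. The $n^3$ summands written above
form the {\em standard} algorithm.

For $r\geq2$ let $D=D_r\cong Z_r^n$ be the group of all diagonal
matrices $a$ with $a^r=1$. It acts on $M^{\otimes3}$ by
$$ x\otimes y\otimes z\mapsto axa^{-1}\otimes aya^{-1}\otimes aza^{-1}. $$
For $n=3$ the group $D_2$ is the group $C_1$ of [1, Section~3]. Denote
by $\ell_r(n)$ the least length of a $D_r$-invariant decomposition of
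$\T$. Denote by $\bl_r(n)$ the least $l$ such that $\T$ is a limit of
tensors having $D_r$-invariant decompositions of length $\leq l$. This
is the invariant version of border rank, and we call it the least
length of an {\em approximate} invariant algorithm. The standard
algorithm is invariant, so $\bl_r(n)\leq\ell_r(n)\leq n^3$.
\smallskip

{\bf Theorem 1.} {\em For every $n$,
$$ \ell_2(n)\geq\frac23\,n(n-1)(n-2)\,,\qquad
 \bl_2(n)\geq\frac{64}{125}\,n(n-1)(n-2)\,. $$ }

One might guess that the true constant is $1$. For approximate
algorithms this is false.
\smallskip

{\bf Theorem 2.} {\em $\bl_2(n)\leq(\frac{24}{25}+o(1))n^3$ as
$n\to\infty$. }
\smallskip

In this respect the signs differ from all other roots of unity.
\smallskip

{\bf Theorem 3.} {\em The following holds for every $n$.

1) If $r\geq3$, then $\bl_r(n)\geq n(n-1)(n-2)$.

2) If $r\geq4$, then $\bl_r(n)=\ell_r(n)=n^3$.

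3) If $r=2$ or $3$, then $\ell_r(n)\leq n^3-\lfloor n/2\rfloor$. }
\smallskip

Thus, for each $n\geq2$, the standard algorithm is a shortest
$D_r$-invariant algorithm if and only if $r\geq4$. It is asymptotically
shortest among the approximate invariant algorithms if and only if
$r\geq3$. We do not know whether $\ell_2(n)/n^3$ tends to $1$. Note
also that Theorem~1 is weak for small $n$, and does not imply the
theorem of~[1].

Without symmetry the length is $O(n^{2.81})$ by Strassen [3], and the
recent preprint [4] gives $n^{9/4+o(1)}$. Algorithms with a prescribed
group were studied, mostly for small $n$, in [1, 2, 5, 6]. Grochow and
Moore [6, 7] constructed for all $n$ an $S_{n+1}$-invariant algorithm of
length $n^3-n+1$, and asked for other highly symmetric families. Our
lower bounds apply to every group containing $D_r$, in particular to
the group of signed permutation matrices. They are not explained by
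the order of the group alone. Pan's algorithm for $n=2m$ has length
$n^3/3+O(n^2)$, below both bounds of Theorem~1 for large $n$, although
its group $S_m\times Z_2\times S_3$ (see [8]) is then much larger
than~$D_2$.

As in [1], we split a decomposition into orbits and compare a few
coefficients of the orbit sums with those of $\T$. In place of a list
of orbits we use an estimate for the length of an orbit in terms of
the indices which it involves. Lower bounds under a symmetry
assumption are known in other models: Landsberg and Ressayre [9] use
weights of a diagonal group for determinantal representations, and
Dawar and Wilsenach [10] relate orbit lengths to supports in symmetric
circuits. Theorem~2 rests on an identity that computes four
independent matrix products approximately, with $48$ multiplications
instead of $50$. The idea of saving on independent products by
approximation is due to Sch\"onhage~[11].
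\medskip

{\bf 2. The orbits on decomposable tensors.} Let $\Lambda$ be the
character group of $D$, written additively. It is a free
${\mathbb Z}/r{\mathbb Z}$-module with basis $\chi_1,\ldots,\chi_n$,
where $\chi_i(a)=a_{ii}$. The matrix $e_{ij}$ is an eigenvector of $D$
with character $\chi_i-\chi_j$. So the averaging operator $p$ on
$M^{\otimes3}$ keeps the invariant tensors of the standard basis and
annihilates the others.

Let $\Orb$ be an orbit of $D$ on nonzero decomposable tensors. Choose
$w\in\Orb$ and write $|\Orb|w=x\otimes y\otimes z$. We call $x$, $y$, $z$
the {\em factors} of $\Orb$. The orbit sum is $p(x\otimes y\otimes z)$.
Hence at every {\em invariant} basis tensor it has the same coefficient
as $x\otimes y\otimes z$. We shall look at invariant basis tensors only.

Let $H={\rm St}_D(w)$. The restriction map from $\Lambda$ to the
character group of $H$ is onto, and its kernel has order
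$|D:H|=|\Orb|$. Let $\varphi(i)$ be the restriction of $\chi_i$. Since
$H$ fixes $w$, the matrices $x$, $y$, $z$ are eigenvectors of $H$, with
characters $\alpha$, $\beta$, $\gamma$ such that $\alpha+\beta+\gamma=0$.
Therefore
$$ x_{ij}\ne0\ \Longrightarrow\ \varphi(i)-\varphi(j)=\alpha\,, \eqno(1) $$
and similarly for $y$ and $\beta$, and for $z$ and $\gamma$. We say that
$\Orb$ has {\em type} I, II, or III if the number of zeros among
$\alpha,\beta,\gamma$ is $3$, $1$, or $0$, respectively. Let $s$ be the
order of the group $\langle\alpha,\beta\rangle$. Then $s=1$ for type~I,
$2\leq s\leq r$ for type~II, and $2\leq s\leq r^2$ for type~III.

An ordered triple $(i,j,k)$ of indices, not all equal, is
{\em admissible} for $\Orb$ if
$$ \varphi(i)-\varphi(j)=\alpha\,,\qquad \varphi(j)-\varphi(k)=\beta\,,
 \qquad \varphi(k)-\varphi(i)=\gamma\,. $$
An ordered triple of pairwise distinct indices will be called a
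{\em triangle}. There are $n(n-1)(n-2)$ triangles.

Join two distinct indices if they occur in one admissible triple. The
connected components of this graph with at least two vertices are the
{\em pieces} of $\Orb$. Each admissible triple lies in one piece, and
the values of $\varphi$ on a piece lie in one coset of
$\langle\alpha,\beta\rangle$. For a piece $V$ we always write $v=|V|$,
and we put
$$ c(V)=r^{v-1}/s\,. $$

{\bf Lemma 4.} {\em We have $|\Orb|\geq\sum_Vc(V)$, the sum being over
the pieces of $\Orb$. If $\Orb$ has type {\rm I}, then also
$|\Orb|\geq1+\sum_V(c(V)-1)$. }
\smallskip

{\bf Proof.} We may assume that the number $m$ of pieces is positive.
Let $\Lambda_V$ be generated by all $\chi_i-\chi_j$ with $i,j\in V$. It
has order $r^{v-1}$, and restriction to $H$ maps it onto
$\langle\alpha,\beta\rangle$. In particular, $c(V)$ is a positive integer.
The sum of the groups $\Lambda_V$ is direct and has the same image.
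The kernel of restriction on this sum has order at most $|\Orb|$, so
$$ |\Orb|\geq s^{-1}\prod_Vr^{v-1}=s^{m-1}\prod_Vc(V)\,. $$
If $s\geq2$, the right-hand side is at least
$m\prod c(V)\geq\sum c(V)$. If $s=1$, then all $c(V)\geq2$, so their
product is at least their sum. The sum is at least
$1+\sum(c(V)-1)$.
\hfill $\square$ \smallskip

Below we use several inequalities between a polynomial in $v$ and an
exponential function of $v$. Each is checked directly for $v\leq7$ and
follows by induction for larger $v$, since from there on the
polynomial grows by a factor less than $2$ at each step.
\medskip

{\bf 3. Tetrads.} In Sections 3--5 we have $r=2$.

The {\em sides} of a triangle $(i,j,k)$ at positions $1$, $2$, $3$ are the
ordered pairs $(i,j)$, $(j,k)$, $(k,i)$. Two triangles are
{\em adjacent} at a position if their sides at this position are
opposite. For example, $(i,j,k)$ and $(j,i,k)$ are adjacent at
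position~$1$. For distinct $i,j,k,l$ we call the set
$$ \{\,(i,j,k),\ (j,i,l),\ (l,k,j),\ (k,l,i)\,\} \eqno(2) $$
a {\em tetrad}. It is an orbit of the Klein four-group of permutations
of $\{i,j,k,l\}$, so a triangle and a fourth index determine exactly
one tetrad. Each member of a tetrad is adjacent to the other three, at
three different positions.
\smallskip

{\bf Proposition 5.} {\em Let $F\geq8/5$. Let $f$ be a function on
triangles with values in $[0,1]$, whose sum over any two adjacent
triangles is $\leq3/2$ and whose sum over any tetrad is $\leq F$. Then
for any orbit $\Orb$ the sum of $f$ over the triangles admissible for
$\Orb$ is at most $\frac{15}{16}F|\Orb|$. }
\smallskip

{\bf Proof.} Put $\varkappa=15F/16$, so that $\varkappa\geq3/2$. Let $S$
be the sum of $f$ over the admissible triangles of a piece $V$. By
Lemma~4 it suffices to show that $S\leq\varkappa\,c(V)$. We may assume
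$v\geq3$.

{\em Type} I. Here $c(V)=2^{v-1}$. If $v=3$, then $S\leq6\leq4\varkappa$.
If $v\geq4$, each triangle in $V$ lies in exactly $v-3$ tetrads in $V$.
So the mean value of $f$ on these triangles is at most $F/4$. It
remains to note that $v(v-1)(v-2)\leq\frac{15}4\,2^{v-1}$.

{\em Type} II. Here $c(V)=2^{v-2}$. Shifting the positions cyclically,
we may assume $\alpha=0$. The function $\varphi$ takes two values on $V$,
with multiplicities $n_1\geq n_2$. A triangle $(i,j,k)$ in $V$ is
admissible when $\varphi(i)=\varphi(j)\ne\varphi(k)$. These triangles
form $n_1n_2(v-2)/2$ adjacent pairs $\{(i,j,k),(j,i,k)\}$. The number
of pairs is at most $2^{v-2}$, unless $(n_1,n_2)=(3,2)$ or $(3,3)$
(for $v\geq7$ use $n_1n_2\leq v^2/4$). Apart from these two cases we
get $S\leq\frac32c(V)$.

A set of four indices, two for each value of $\varphi$, carries eight
admissible triangles, which form two tetrads. In the case $(3,2)$
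there are $6$ such tetrads and they cover all admissible triangles, so
$S\leq6F\leq8\varkappa$. In the case $(3,3)$ there are $18$, and they
cover each admissible triangle twice, so $S\leq9F\leq16\varkappa$.

{\em Type} III. Now $\alpha,\beta,\gamma$ are the three nonzero elements
of a group $Z_2^2$, and $c(V)=2^{v-3}$. Let $n_1\geq\ldots\geq n_4\geq0$
be the multiplicities of the four possible values of $\varphi$ on $V$.
A set of three indices has one admissible ordering if its values are
distinct, and none otherwise. So the number of admissible triangles is
$$ n_1n_2n_3+n_1n_2n_4+n_1n_3n_4+n_2n_3n_4\,. $$
This is at most $\frac32\,2^{v-3}$, unless the multiplicities are
$(1,1,1,1)$ or $(2,1,1,1)$. Indeed, with these two excluded, its largest
values for $v=3,4,5,6$ are $1,2,4,12$; for $v\geq7$ use the upper bound
$v^3/16$. The admissible triangles on four indices with four distinct
values form a tetrad. Hence in the two excluded cases
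$S\leq F\leq2\varkappa$ and $S\leq2F\leq4\varkappa$, respectively.
\hfill $\square$ \medskip

{\bf 4. The proof of Theorem 1.} Each orbit of a decomposition will
give a certain weight to each of its admissible triangles. We show
that every triangle receives at least $1$, while Proposition~5 limits
the amount that an orbit can give.

For $i\ne j$ let $E_{ij}=\langle e_{ij},e_{ji}\rangle$, and let
$x_{[ij]}=x_{ij}e_{ij}+x_{ji}e_{ji}$ be the component of a matrix $x$ in
$E_{ij}$. For a triangle $\lambda=(i,j,k)$ the space
$N_\lambda=E_{ij}\otimes E_{jk}\otimes E_{ki}$ consists of invariants
of $D_2$. (For $n=3$ these spaces are spanned by the basis tensors
from the classes ${\mathcal Q}_9,\ldots,{\mathcal Q}_{12}$ of~[1].) So
an invariant decomposition of $\T$ satisfies
$$ \sum_{\Orb}x_{[ij]}\otimes y_{[jk]}\otimes z_{[ki]}
 =e_{ij}\otimes e_{jk}\otimes e_{ki}\,, \eqno(3) $$
where $x,y,z$ are the factors of $\Orb$. The nonzero summands on the left
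will be called the {\em terms at} $\lambda$. Since $r=2$, it follows from
(1) that $\lambda$ is admissible for every orbit having a term
at~$\lambda$.

Attach to a matrix $x$ and an ordered pair $(i,j)$ the letter $P$
(proper) if $x_{[ij]}$ spans $\langle e_{ij}\rangle$, the letter $R$
(reversed) if it spans $\langle e_{ji}\rangle$, and the letter $X$
otherwise, including the case $x_{[ij]}=0$. Applying this to the three
factors of $\Orb$ and the three sides of $\lambda$, we get a {\em word}
of three letters. For a fixed orbit the following rule holds:
\smallskip

$(*)$ {\em if two triangles are adjacent at some position, then their
letters at this position are either $P$ and $R$, or both $X$.}
\smallskip

The {\em weight} of a word does not depend on the order of its letters,
and is given by the table.
\begin{center}
\small
\begin{tabular}{|c|c|c|c||c|c|c||c|c||c|}
\hline
\rule{0pt}{3ex} $PPP$ & $PPX$ & $PXX$ & $XXX$ & $PPR$ & $PXR$ & $XXR$
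 & $PRR$ & $XRR$ & $RRR$ \\
\hline
\rule{0pt}{3ex} $10$ & $7$ & $5$ & $4$ & $3$ & $3$ & $2$ & $1$ & $1$ & $0$ \\
\hline
\end{tabular}
\end{center}
A word without $R$ is called {\em free}, and so is a term with such a word.
\smallskip

{\bf Lemma 6.} {\em In an invariant decomposition of $\T$ the weights of
the terms at any triangle sum to at least $10$. }
\smallskip

{\bf Proof.} For $J\subseteq\{1,2,3\}$ let $b_J$ be obtained from
$e_{ij}\otimes e_{jk}\otimes e_{ki}$ by transposing the factors at the
positions in $J$. The $b_J$ form a basis of $N_\lambda$. A term involves
$b_J$ exactly when $J$ contains all positions of $R$ in its word and no
position of $P$. By (3), there is a free term, and no $b_J$ with
$J\ne\emptyset$ is involved in exactly one term. Note that a non-free
term involving $b_{\{q\}}$ has its only $R$ at position $q$, and has
weight $\geq2$.

Suppose that the total weight is $\leq9$. Up to the order of positions,
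the list of free terms is one of the following five.

(a) $XXX$. Each of $b_{\{1\}}$, $b_{\{2\}}$, $b_{\{3\}}$ needs its own
non-free term, so the total is at least $4+6$.

(b) $PXX$. The tensors $b_{\{2\}}$ and $b_{\{3\}}$ need two non-free
terms. By the bound on the total they are $XRX$ and $XXR$, and all
remaining terms are $RRR$. Then only $XRX$ involves $b_{\{1,2\}}$.

(c) $PPX$. In the same way there is one term $XXR$, and all remaining
terms are $RRR$. Then only $XXR$ involves $b_{\{1,3\}}$.

(d) $XXX$ and $PXX$. The tensor $b_{\{1\}}$ needs a non-free term, so the
total is at least $9+2$.

(e) $XXX$ and $XXX$. No term has exactly one $R$, and at most one has
exactly two. Write the coefficients of the free terms at $b_J$ as
$g\prod_{q\in J}m_q$ and $g'\prod_{q\in J}m'_q$, all the numbers being
nonzero. By (3), $g+g'=1$ and $gm_q+g'm'_q=0$ for each $q$. So the
coefficient of the sum of these two terms at $b_{\{q,t\}}$ is
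$$ gm_qm_t(1+g/g')=gm_qm_t/g'\ne0\,. $$
But the other terms involve at most one of the three tensors
$b_{\{q,t\}}$.

Each case leads to a contradiction.
\hfill $\square$ \smallskip

{\bf Lemma 7.} {\em For a fixed orbit, the weights of two adjacent
triangles sum to at most $14$, and the weights of a tetrad sum to at
most $16$. }
\smallskip

{\bf Proof.} By $(*)$, the first sum is at most $10+3$ or $7+7$. In a
tetrad, two free words have the letter $X$ at the position where their
triangles are adjacent. We distinguish cases by the number of free
words.

If there are four, all are $XXX$, and the sum is $16$.

If there are three, let $j$ of them be $PXX$ (up to order) and the rest
$XXX$. The fourth word has $j\geq1$ letters $R$ and no $P$, so its
weight is $3-j$. The sum is $15$.

Let there be two. If neither has weight $7$, the sum is at most
$5+5+3+3$. Otherwise one of them puts an $R$ into both non-free words.
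If the second free word has weight $7$, the sum is at most $7+7+1+1$.
If it has weight $5$, the sum is at most $7+5+1+3$. If it is $XXX$, the
non-free words are, up to order, $XXR$, $XXR$ or $PXR$, $XRR$, and the
sum is $15$.

Let there be at most one. If $PPP$ does not occur, the sum is at most
$7+9$. If it occurs, it puts an $R$ into each of the other words. By the
table, the weight of such a word is at most $2+d$, where $d$ is the
number of letters $P$ minus the number of letters $R$ at its other two
positions. By $(*)$ the three numbers $d$ sum to $0$. So the sum is at
most $10+6$.
\hfill $\square$ \smallskip

Take an invariant decomposition of $\T$ of length $l$. For each orbit
let $f$ be the weight divided by $10$. By Lemma~7, Proposition~5 applies
with $F=8/5$. Summing over the orbits and using Lemma~6, we get
$n(n-1)(n-2)\leq\frac32l$. This is the first inequality of the theorem.

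For the second one, let $\T_m\to\T$, where each $\T_m$ has an invariant
decomposition of length $\leq l$. After passing to a subsequence, we
may number the orbits so that their number, and the data
$H,\alpha,\beta,\gamma$ of each of them, do not depend on $m$. We may also
assume that each component $x_{[ij]}$, $y_{[ij]}$, $z_{[ij]}$ of each
orbit either vanishes for all $m$, or spans for all $m$ a line, and
these lines converge in the projective line of $E_{ij}$. Define the
letters as before, using the limit lines. The rule $(*)$ remains true.
The {\em limit weight} of a word is $1/(h+1)$, where $h$ is the number of
its letters different from~$P$.
\smallskip

{\bf Lemma 8.} {\em 1) The limit weights of the terms at any triangle
sum to at least $1$.

2) For a fixed orbit, the limit weights of two adjacent triangles sum
to at most $3/2$, and those of a tetrad sum to at most $25/12$. }
\smallskip

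{\bf Proof.} 1) Let $u_1\otimes u_2\otimes u_3$ be the right-hand side
of (3), and let $u_q^t$ be the transposed matrix units. Suppose that we
can assign to the terms at $\lambda$ pairwise distinct positions, so
that no term has $P$ at its own position. If position $q$ is assigned
to a term, then for large $m$ the factor of this term at $q$ is
proportional to $t_{q,m}u_q+u_q^t$, where $t_{q,m}$ converges. For the
other positions put $t_{q,m}=0$. Define linear forms by
$\theta_{q,m}(u_q)=1$ and $\theta_{q,m}(u_q^t)=-t_{q,m}$. The form
$\theta_{1,m}\otimes\theta_{2,m}\otimes\theta_{3,m}$ vanishes on every
term, and so on the component of $\T_m$ in $N_\lambda$. In the limit it
must vanish on $u_1\otimes u_2\otimes u_3$, where its value is~$1$.

So there is no such assignment. By Hall's theorem on distinct
representatives, for some $j\geq1$ there are $j$ terms whose letters
different from $P$ occupy at most $j-1$ positions in all. Each of these
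terms has limit weight $\geq1/j$.

2) By $(*)$, one of any two adjacent triangles has a letter different
from $P$ at the position of adjacency. This gives the first bound. In
a tetrad, draw an arrow from such a triangle to the other one, for
each of the six pairs. We get a tournament in which the out-degree of
a triangle is at most its number $h$. The out-degrees of a tournament on
four vertices are $(0,1,2,3)$, $(0,2,2,2)$, $(1,1,1,3)$, or $(1,1,2,2)$.
These give the bounds $25/12$, $2$, $7/4$, and $5/3$.
\hfill $\square$ \smallskip

Now Proposition~5 with $F=25/12$ gives
$n(n-1)(n-2)\leq\frac{125}{64}\,l$. Theorem~1 is proved.
\medskip

{\bf 5. The proof of Theorem 2.} An orbit of length $2$ can have terms at
all four triangles of a tetrad, and the bound
$1+\frac12+\frac13+\frac14$ in Lemma~8 is greater than $2$. We show that
this excess can be realized.

Let $I$, $J$, $K$, $L$ be disjoint sets of $3$, $4$, $2$, and $1$ indices,
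respectively. The union of the tetrads (2) over
$(i,j,k,l)\in I\times J\times K\times L$ is
$$ \Sigma=(I\times J\times K)\cup(J\times I\times L)\cup
 (L\times K\times J)\cup(K\times L\times I)\,. $$
It consists of $24+12+8+6=50$ triangles, no two on the same set of
indices. Let $\T_\Sigma$ be the sum of the corresponding $50$ summands
of~$\T$.
\smallskip

{\bf Proposition 9.} {\em The tensor $\T_\Sigma$ is a limit of tensors
having $D_2$-invariant decompositions of length $48$. }
\smallskip

{\bf Proof.} Attach numbers to the indices so that $\xi_i$ ($i\in I$),
$\xi_j$ ($j\in J$), and $\xi_k$ ($k\in K$) run over all solutions of
$\xi^3=1$, $\xi^4=1$, and $\xi^2=1$, respectively. Let $\eps\ne0$. For each
of the $24$ quadruples $(i,j,k,l)$ put
$$ \begin{array}{lll}
 x_1=e_{ij}+\eps\xi_ke_{ji}\,,\quad & y_1=e_{jk}+\eps\xi_ie_{kj}\,,\quad
 & z_1=e_{ki}+\eps\xi_je_{ik}\,, \\[1ex]
 x_2=e_{lk}+\eps\xi_je_{kl}\,, & y_2=e_{il}+\eps\xi_je_{li}\,,
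 & z_2=e_{lj}+\eps\xi_ie_{jl}\,.
 \end{array} $$
Choose complex numbers $a,b,c$ with
$$ bc=\frac{\xi_k}{2\eps}\,,\qquad ac=\frac{\xi_i}{3\eps^2}\,,\qquad
 ab=\frac{\xi_j}{4\eps^3}\,, $$
which takes one square root, and let
$$ w_\pm=\frac12\,(x_1\pm ax_2)\otimes(y_1\pm by_2)\otimes
 (z_1\pm cz_2)\,. $$
The sign changes at $i$, $j$, $k$, and $l$ negate, respectively, the
matrices
$$ x_1,y_2,z_1;\qquad x_1,y_1,z_2;\qquad x_2,y_1,z_1;\qquad x_2,y_2,z_2, $$
and fix the other three. So each of them interchanges $w_+$ and $w_-$.
The sign changes at other indices fix both tensors. Thus $\{w_+,w_-\}$
is an orbit, and its sum is
$$ x_1\otimes y_1\otimes z_1
 +\frac{\xi_k}{2\eps}\,x_1\otimes y_2\otimes z_2
 +\frac{\xi_i}{3\eps^2}\,x_2\otimes y_1\otimes z_2
 +\frac{\xi_j}{4\eps^3}\,x_2\otimes y_2\otimes z_1\,. $$

The second summand depends on $k$ only through $\xi_k$, the third
depends on $i$ only through $\xi_i$, and the fourth depends on $j$ only
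through $\xi_j$. If $g$ is a polynomial of degree $\leq d-1$, then
$\frac1d\sum_{\xi^d=1}\xi g(\xi)$ is its coefficient at $\xi^{d-1}$. We
apply this to the three summands, summing over $k$, $i$, and $j$,
respectively. The sum of all $48$ tensors becomes
$$ \sum_{i,j,k}x_1\otimes y_1\otimes z_1
 +\sum_{i,j,l}e_{ji}\otimes y_2\otimes z_2
 +\sum_{j,k,l}x_2\otimes e_{kj}\otimes e_{jl}
 +\sum_{i,k,l}e_{kl}\otimes e_{li}\otimes e_{ik}\,. $$
This tends to $\T_\Sigma$ as $\eps\to0$.
\hfill $\square$ \smallskip

It remains to cover almost all triangles by disjoint copies of
$\Sigma$. We use the theorem of Frankl, R\"odl, and Pippenger (see
[12, 13]): {\em for any $k\geq2$ and $\delta>0$ there are $\eta>0$ and $N_0$
such that the following holds. If a $k$-uniform hypergraph has
$N\geq N_0$ vertices, each vertex lies in exactly $d>0$ edges, and any
two vertices lie in at most $\eta d$ common edges, then some pairwise
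disjoint edges cover at least $(1-\delta)N$ vertices.}

Let $n\geq10$. Take the triangles as vertices, and the images of
$\Sigma$ under the permutations of $\{1,\ldots,n\}$ as edges. The group
$S_n$ is transitive on triangles, so all vertices have the same degree
$d$. Let distinct triangles $\lambda$ and $\mu$ lie in $d'>0$ common edges.
Then $\mu$ contains an index which is not in $\lambda$. So its orbit
under the stabilizer of $\lambda$ has at least $n-3$ elements, each of
which shares $d'$ edges with $\lambda$. Hence $(n-3)d'\leq49d$.

The cited theorem now gives $(1-o(1))n^3/50$ disjoint copies of $\Sigma$.
Apply Proposition~9 to each copy, and keep the remaining summands of
the standard algorithm, which are fixed by $D_2$. Each copy saves two
multiplications. This proves Theorem~2.
\medskip

{\bf 6. The proof of Theorem 3.} For a piece $V$ of an orbit let $A_3(V)$
be the number of admissible triangles in $V$, and let $A_2(V)$ be the
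number of admissible triples in $V$ with exactly two distinct entries.
\smallskip

{\bf Lemma 10.} {\em 1) If $r\geq3$, then $A_3(V)\leq c(V)$.

2) Let $r\geq4$. Then $A_3(V)+3\binom v2\leq c(V)-1$ for type {\rm I}, and
$A_3(V)+A_2(V)\leq c(V)$ for types {\rm II} and {\rm III}. }
\smallskip

{\bf Proof.} {\em Type} I. We have $c(V)=r^{v-1}$ and $A_3=v(v-1)(v-2)$.
The claims follow from
$$ v(v-1)(v-2)\leq3^{v-1}\,,\qquad
 v(v-1)(v-2)+3\binom v2\leq4^{v-1}-1\,. $$

{\em Type} II. We may assume $\alpha=0$, so an admissible triple $(i,j,k)$
has $\varphi(i)=\varphi(j)\ne\varphi(k)$. Hence
$A_3\leq2\binom v3\leq3^{v-2}\leq r^{v-2}\leq c(V)$. Now let $r\geq4$. The
triples counted by $A_2$ have the form $(i,i,k)$. If $s=2$, then
$$ A_3+A_2\leq2\binom v3+2\binom v2\leq2\cdot4^{v-2}\leq c(V)\,. $$
If $s>2$, then $\beta\ne-\beta$, so $(i,i,k)$ and $(k,k,i)$ are not both
admissible. Therefore $A_3+A_2\leq2\binom v3+\binom v2$, which is at most
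$4^{v-2}$ for $v\ne3$. Let $v=3$. If $A_3>0$, two indices have the same
value of $\varphi$, whence $A_2\leq2$. So $A_3+A_2\leq4$ in this case too.

{\em Type} III. Here $A_2=0$, and $\varphi$ takes three distinct values on
an admissible triangle. Its value at one position determines the
other two. Therefore a transposition of entries never takes an
admissible triangle to an admissible one. A cyclic shift does so only
if $\alpha=\beta=\gamma$. In that case $s=3$, the function $\varphi$ takes
three values on $V$, with multiplicities $n_1,n_2,n_3$, and
$$ A_3=3n_1n_2n_3\leq v^3/9\leq3^{v-2}\leq c(V)\,. $$

Otherwise $A_3\leq\binom v3$, while $c(V)\geq r^{v-3}$. The inequality
$\binom v3\leq r^{v-3}$ fails only for $r=3$ and $v=4,5$, and there it
fails by $1$. So it suffices to show that for $r=3$ the four $3$-subsets
of a $4$-set $U$ cannot all have admissible orderings. If they had,
$\varphi$ would be injective on $U$, and the four triangles would have
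distinct first entries. Then the $4$-element set $\varphi(U)$ would be
invariant under subtraction of $\alpha$. This is impossible, since
$\alpha$ has order~$3$.
\hfill $\square$ \smallskip

We turn to the theorem. Let $\Delta\subseteq M$ be the space of diagonal
matrices. Every tensor $\T'$ close enough to $\T$ has the following
properties, because they are open and hold for~$\T$.

(a) The coefficient of $\T'$ at $e_{ij}\otimes e_{jk}\otimes e_{ki}$ is
nonzero for each triangle $(i,j,k)$.

(b) The component of $\T'$ in $\Delta^{\otimes3}$ has rank $n$ as a linear
map $\Delta^*\to\Delta\otimes\Delta$.

(c) Let $i\ne j$, and write the components of $\T'$ in
$\Delta\otimes e_{ij}\otimes e_{ji}$ and $\Delta\otimes e_{ji}\otimes e_{ij}$
as $d\otimes e_{ij}\otimes e_{ji}$ and $d'\otimes e_{ji}\otimes e_{ij}$.
Then $d$ and $d'$ are linearly independent (for $\T$ they are $e_{ii}$ and
$e_{jj}$). The same holds after a cyclic shift of the three factors.

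So for statements 1) and 2) it suffices to bound the length $l$ of an
invariant decomposition of such a tensor $\T'$.

1) By (a) and (1), each triangle is admissible for some orbit. Summing
over all pieces of all orbits, we get from Lemmas 4 and 10
$$ l\geq\sum c(V)\geq\sum A_3(V)\geq n(n-1)(n-2)\,. $$

2) The component of an orbit sum in $\Delta^{\otimes3}$ is decomposable,
and by (1) it is zero unless the orbit has type I. By (b), there are at
least $n$ orbits of type I.

Fix a pair $\{i,j\}$. Let $q_{ij}$ be the number of orbits of type I in
which $i$ and $j$ lie in one piece. Let $t_{ij}$ be the number of pairs
consisting of an orbit of another type and an admissible triple for it
whose set of entries is $\{i,j\}$. By (1), the matrices $d$ and $d'$ in (c)
lie in the span of the diagonal parts of the first factors of those
orbits for which $(i,i,j)$ or $(j,j,i)$ is admissible. So there are at
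least two such orbits. The same is true for the two cyclic shifts of
this pair of triples. Adding the three inequalities, we get
$3q_{ij}+t_{ij}\geq6$. Now Lemmas 4 and 10 give
\begin{eqnarray*}
 l &\geq& n+\sum A_3(V)+\sum_{i<j}(3q_{ij}+t_{ij}) \\
   &\geq& n+n(n-1)(n-2)+3n(n-1)\ =\ n^3\,.
\end{eqnarray*}
The standard algorithm attains this bound.

3) We use the known symmetry of Strassen's algorithm [14], in the form
given in [7, Theorem~2.1]. Let $u_1,u_2,u_3\in{\mathbb R}^2$ be unit column
vectors with sum $0$, and let $E$ be the identity matrix. Then for $n=2$
$$ \T=E^{\otimes3}+\frac8{27}\sum_{\{i,j,k\}=\{1,2,3\}}
 u_i(u_j-u_i)^t\otimes u_j(u_k-u_j)^t\otimes u_k(u_i-u_k)^t\,. $$
This decomposition has length $7$. It is invariant under conjugation by
the orthogonal matrices that permute the $u_i$. Over ${\mathbb C}$, such a
matrix of order $r=2$ or $3$ is conjugate to a scalar multiple of
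${\rm diag}(1,\zeta)$, where $\zeta$ is a primitive $r$-th root of unity.
Simultaneous conjugation preserves $\T$, and ${\rm diag}(1,\zeta)$ generates
$D_r$ modulo scalars. So $\ell_r(2)\leq7$.

For arbitrary $n$ choose $\lfloor n/2\rfloor$ disjoint pairs of indices.
For each pair, replace the eight standard summands that involve only
these two indices by an invariant decomposition of length $7$. The
result is $D_r$-invariant and has length $n^3-\lfloor n/2\rfloor$.

Theorem 3 is proved.

\smallskip

\begin{center}\textbf{References}\end{center}

1. Burichenko V.P., Non-existence of a short algorithm for multiplication
of $3\times3$ matrices with group $S_4\times S_3$, II //
arXiv: 2211.04032, 2022.

2. Burichenko V.P., Non-existence of a short algorithm for multiplication
of $3\times3$ matrices with group $S_4\times S_3$ //
arXiv: 2211.03404, 2022.

3. Strassen V., Gaussian elimination is not optimal //
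Numer. Math., 13 (1969), 354--356.

4. OpenAI, An upper bound of $9/4$ for the matrix multiplication exponent //
Preprint, 2026. Available at {\tt github.com/openai/math}.

5. Ballard G., Ikenmeyer C., Landsberg J.M., Ryder N., The geometry of rank
decompositions of matrix multiplication II: $3\times3$ matrices //
arXiv: 1801.00843, 2018.

6. Grochow J.A., Moore C., Matrix multiplication algorithms from group
orbits // arXiv: 1612.01527, 2016.

7. Grochow J.A., Moore C., Designing Strassen's algorithm //
arXiv: 1708.09398, 2017.

8. Burichenko V.P., Symmetries of matrix multiplication algorithms. I //
arXiv: 1508.01110, 2015.

9. Landsberg J.M., Ressayre N., Permanent v. determinant: an exponential
lower bound assuming symmetry and a potential path towards Valiant's
conjecture // arXiv: 1508.05788, 2015.

10. Dawar A., Wilsenach G., Symmetric arithmetic circuits //
Proceedings of ICALP 2020.

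11. Sch\"onhage A., Partial and total matrix multiplication //
SIAM J. Comput., 10 (1981), 434--455.

12. Frankl P., R\"odl V., Near perfect coverings in graphs and hypergraphs //
European J. Combin., 6 (1985), 317--326.

13. Pippenger N., Spencer J., Asymptotic behavior of the chromatic index for
hypergraphs // J. Combin. Theory Ser. A, 51 (1989), 24--42.

14. Burichenko V.P., On symmetries of the Strassen algorithm //
arXiv: 1408.6273, 2014.

\end{document}
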